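# A Double-Counting Proof of the Greedy Guarantee for Maximum Connected Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the deployment of connected UAV networks, the Maximum Connected Submodular function with Cardinality constraint (MCSC) problem takes an undirected graph and a normalized monotone submodular function $f$, and asks for a connected set of at most $K$ nodes with the largest value. Gong, Wang, Lv and Yang showed that a rooted greedy algorithm is a $\frac{1-e^{-1}}{2\sqrt{K-1}+5}$-approximation. Their proof combines a tree decomposition with the $(1-e^{-1})$ guarantee for rooted submodular maximization. We give a short, self-contained proof that needs neither: it adds up one elementary inequality over the nodes of an optimal solution. The proof yields the better ratio $\frac{1}{2\sqrt K}$ for the same algorithm, and it also yields their bicriteria guarantee.

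**Keywords:** Submodular optimization · Connectivity · Cardinality · Greedy algorithm · Double counting

## 1 Introduction

A fleet of Unmanned Aerial Vehicles (UAVs) can provide temporary wireless service to a disaster area, provided that the vehicles are able to relay data to one another. Candidate positions and the links between them form a graph, and the service delivered from a set of positions is naturally monotone and submodular. Placing $K$ vehicles is then an instance of the MCSC problem.

A natural algorithm, due to Kuo et al. [9], tries every node as a root, greedily selects about $\sqrt K$ nodes within about $\sqrt K$ hops of it, and joins them to the root by shortest paths. The main theorem of Gong et al. [6, Theorem 1] states that a suitably tuned version has ratio $\frac{1-e^{-1}}{2\sqrt{K-1}+5}$. We reprove this theorem, for the same algorithm and every $K\ge1$, with the stronger ratio $\frac1{2\sqrt K}$.

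The idea is as follows. Each node of an optimal solution joins its own group and the groups of $m-1$ nearby nodes, where $m\approx\sqrt K$. A group need not be connected or small. However, its value is at most the best greedy value times a linear function of its size, so only the total size of the groups matters. That total is known exactly, because every node lies in $m$ groups.

The same count gives the bicriteria theorem of [6]. We do not treat the separate result of [6] on $h$-hop submodular functions.

### 1.1 Related Work

Earlier work falls into two categories: analyses of the rooted greedy algorithm, and other algorithms with stronger guarantees.

The first category is the closest to ours. Kuo et al. [9] obtained the ratio $\Omega(1/\sqrt K)$, Gong et al. [6] improved the constant, and D'Angelo et al. [4] extended the method to directed graphs with node costs. These analyses share two steps. They cover an optimal tree by a few small subtrees, and they compare the greedy set with the best subtree through a rooted version of the $(1-e^{-1})$ theorem of Nemhauser et al. [10]. The first step can be shortened by the standard device of cutting a walk around the tree into segments. That variant still constructs a decomposition and still needs the second step. Our proof removes both steps.

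In the second category, Xu et al. [11] obtained the ratio $\frac{1-e^{-1}}{\lfloor\sqrt K\rfloor}$ with a subroutine for submodular maximization under a knapsack constraint. Hochbaum and Rao [7] gave a guarantee in terms of the radius $R$ of an optimal solution. Cervenjak et al. [2] combined tree partitioning with recursive greedy selection to reach $\Omega(\varepsilon^3/R^{\varepsilon})$ for each fixed $\varepsilon\in(0,1]$, and they point out that a polylogarithmic approximation follows from earlier work. Belgi and Nutov [1] recently gave a polynomial-time logarithmic approximation for the closely related submodular orienteering problem. Our contribution is a simpler analysis, and we do not improve the best known ratio for MCSC.

The facts about submodular functions that we use are classical, and we prove them where they are needed. Bounding a set through its marginal gains over a greedy solution goes back to [10]. The additive weights in Lemma 3 are those of Edmonds [5]. Summing them over a uniform cover is the usual proof of Shearer's inequality [3], and similar weights appear in the work of Khuller et al. [8] on connected domination. To our knowledge, the new step is to use such a cover in place of the tree decomposition.

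### 1.2 Organization

Section 2 fixes the notation. Section 3 states the algorithm and proves its guarantees. Section 4 concludes the paper.

## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph, and let $d(u,v)$ be the number of edges on a shortest path between $u$ and $v$. A set $S\subseteq V$ is *connected* if the induced subgraph $G[S]$ is connected. For a set function $f$, write $f(v\mid X)=f(X\cup\{v\})-f(X)$ for the marginal gain of $v$ over $X$.

**Definition 1.** *A function $f:2^V\to\mathbb R_+$ is normalized, monotone and submodular if $f(\emptyset)=0$ and*

$$f(v\mid X)\ \ge\ f(v\mid Y)\ \ge\ 0\qquad\text{for all } X\subseteq Y\subseteq V \text{ and } v\in V.$$

Throughout, $f$ is such a function and is given by a value oracle.

## 3 Approximating the MCSC Problem

Given $G$, $f$ and a positive integer $K$, the MCSC problem is to maximize $f(S)$ over connected sets $S$ with $|S|\le K$. We write $OPT$ for the optimal value.

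### 3.1 Algorithm and Performance Guarantees

The following is Algorithm 1 of [6], with the rooted greedy subroutine of [9] written out. Ties are broken arbitrarily, and a step that selects a node already in $S_r$ changes nothing. The algorithm runs in polynomial time and makes $O(m|V|^2)$ oracle calls.

---

**Algorithm 1.** Rooted greedy algorithm for the MCSC problem

**Input:** A graph $G$, a function $f$, positive integers $K$ and $m$.
**Output:** A connected set $S$.

1. Set $\rho=\max\{m-1,\lfloor\sqrt K\rfloor\}$.
2. For each $r\in V$, set $V_r=\{v: d(r,v)\le\rho\}$ and $S_r=\{r\}$. Then, $m-1$ times, add to $S_r$ a node $v\in V_r$ that maximizes $f(v\mid S_r)$.
3. Choose $r^*$ maximizing $f(S_{r^*})$.
4. Return the set $S$ consisting of $S_{r^*}$ and the nodes of one shortest path from $r^*$ to each node of $S_{r^*}$.

---

From now on, $S_r$ denotes the final greedy set for the root $r$, and

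$$A=\max_{r\in V} f(S_r).$$

We prove three lemmas and then read off the two theorems.

**Lemma 1.** *The output $S$ is connected, $f(S)\ge A$, and $|S|\le 1+(m-1)\rho$.*

*Proof.* The set $S$ contains $S_{r^*}$. It consists of $r^*$ and at most $m-1$ paths from $r^*$, each with at most $\rho$ further nodes. □

**Lemma 2.** *Let $m\ge2$. For every $r\in V$ and every $X\subseteq V_r$,*

$$f(X\cup\{r\})\le A+\frac{|X|}{m-1}\,A .$$

*Proof.* Any $v\in V_r$ was a candidate in each of the $m-1$ greedy steps, so by submodularity each step gained at least $f(v\mid S_r)$. These gains total at most $A$, so $f(v\mid S_r)\le A/(m-1)$. Monotonicity and submodularity now give

$$f(X\cup\{r\})\le f(S_r\cup X)\le f(S_r)+\sum_{v\in X}f(v\mid S_r)\le A+\frac{|X|}{m-1}\,A. \qquad\square$$

**Lemma 3.** *Let $m\ge2$. Then $A\ge\frac12\min\{1,m/K\}\cdot OPT$.*

*Proof.* Let $O=\{v_1,\dots,v_k\}$ be an optimal solution, where $1\le k\le K$, and let $p=\min\{m,k\}$. Give $v_i$ the weight $w(v_i)=f(v_i\mid\{v_1,\dots,v_{i-1}\})$, and write $w(X)=\sum_{v\in X}w(v)$. Telescoping gives $w(O)=OPT$ and, for every $X\subseteq O$,

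$$w(X)\le\sum_{v_i\in X}f\bigl(v_i\mid X\cap\{v_1,\dots,v_{i-1}\}\bigr)=f(X).\tag{1}$$

Let each $v\in O$ *choose* the first $p-1$ other nodes reached by a breadth-first search of $G[O]$ from $v$. They exist because $O$ is connected and $p\le k$, and they lie within distance $p-1\le\rho$ of $v$. For $r\in O$, let $X_r$ be the set of nodes that chose $r$. Then $X_r\subseteq V_r$ and $\sum_{r\in O}|X_r|=k(p-1)$, and each node of $O$ lies in exactly $p$ of the sets $X_r\cup\{r\}$. By (1) and Lemma 2,

$$p\cdot OPT=\sum_{r\in O}w(X_r\cup\{r\})\le\sum_{r\in O}\Bigl(A+\frac{|X_r|}{m-1}A\Bigr)=kA+\frac{k(p-1)}{m-1}A\le 2kA.$$

Finally, $p/k=\min\{1,m/k\}\ge\min\{1,m/K\}$. □

**Theorem 1.** *For every $K\ge1$, Algorithm 1 with $m=\lfloor\sqrt{K-1}\rfloor+1$ returns a connected set $S$ with $|S|\le K$ and*

$$f(S)\ \ge\ \frac{OPT}{2\sqrt K}\ \ge\ \frac{1-e^{-1}}{2\sqrt{K-1}+5}\,OPT.$$

*Proof.* We have $(m-1)\rho\le\sqrt{K-1}\sqrt K<K$, so $S$ is feasible by Lemma 1. If $K=1$, the algorithm returns a best single node, which is optimal. Otherwise $m\ge2$. Since $m^2>K-1$, we have $m\ge\sqrt K$, and Lemma 3 gives $f(S)\ge A\ge OPT/(2\sqrt K)$. The second inequality follows from $\sqrt K\le\sqrt{K-1}+1$. □

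A larger $m$ gives the bicriteria guarantee of [6, Theorem 2].

**Theorem 2.** *Let $m=\alpha\sqrt K$ be an integer greater than $\lfloor\sqrt{K-1}\rfloor+1$. Then Algorithm 1 returns a connected set $S$ with $|S|\le\alpha^2K$ and*

$$f(S)\ \ge\ \min\Bigl\{\frac12,\frac{\alpha}{2\sqrt K}\Bigr\}\,OPT\ \ge\ \frac{(1-e^{-1})\alpha}{2\sqrt K+3\alpha}\,OPT.$$

*Proof.* Here $m-1\ge\lfloor\sqrt{K-1}\rfloor+1\ge\sqrt K$, so $m\ge2$ and $\rho=m-1$. Lemma 1 gives $|S|\le1+(m-1)^2\le m^2=\alpha^2K$, and Lemmas 1 and 3 give the first inequality. The second holds because both terms of the minimum are at least $\alpha/(2\sqrt K+3\alpha)$. □

*Remark 1.* The analysis in [6] uses only the approximation ratio of the rooted subroutine, and our proof covers that generality too. Suppose that step 2 uses any $(1-e^{-1})$-approximation for $\max\{f(Y): r\in Y\subseteq V_r,\ |Y|\le m\}$. The greedy set $S_r$ is feasible for this subproblem, so the output has value at least $(1-e^{-1})A$, and its size bound is unchanged. The first lower bound in each theorem is therefore multiplied by $1-e^{-1}$, and the comparisons in the two proofs show that the second lower bound still holds.

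## 4 Conclusion

We proved that the rooted greedy algorithm is a $\frac1{2\sqrt K}$-approximation for the MCSC problem, and we recovered both MCSC theorems of [6] from one count. Connectivity of the optimal solution was used only to find, for each of its nodes, enough other nodes nearby. The order $1/\sqrt K$ cannot be improved for the algorithm of Theorem 1: on a path with $K$ nodes and $f(S)=|S|$, its output lies in a single ball and has at most $2\sqrt K+1$ nodes. It would be interesting to know whether a similar count can replace tree partitioning in the analysis of the recursive algorithms of [2], at least on undirected graphs.
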